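\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\se}{\subseteq}
\newcommand{\wt}[1]{\widetilde{#1}}

\title{On Pisier's martingale inequality in uniformly convex metric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

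\begin{abstract}
A 1975 theorem of Pisier says that martingales in a uniformly convex Banach space satisfy an inequality of power type, however poor the modulus of convexity may be. We prove the same, for a suitable barycenter map, in every complete uniformly convex hyperbolic space, although such a space need not carry any compatible metric of power type. It follows that each of these spaces has sharp metric cotype $q$ and metric Markov cotype $q$ for some finite $q$, that it is not coarsely universal, and that $1/q$-H\"older maps into it extend from subsets of arbitrary metric spaces.
\end{abstract}

\section{Introduction}

Clarkson's 1936 definition of uniform convexity \cite{Cla36} asks only that a certain modulus be positive, and this modulus may decay arbitrarily fast. In 1975, Pisier \cite{Pis75} discovered that the condition improves itself. For every uniformly convex Banach space there are $q$, $C<\infty$ such that all martingales $M_j=\E[\xi\mid\FF_j]$ with values in it satisfy
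$$\sum_{j\geq1}\E\|M_j-M_{j-1}\|^q\leq C^q\,\E\|\xi\|^q,$$
and consequently the space has an equivalent norm whose modulus is at least a multiple of $\eps^q$. In the isomorphic theory, then, nothing is lost by assuming a modulus of power type.

For metric spaces, the qualitative and the quantitative notions have been developed separately. Fixed point theory and optimization work with an arbitrary modulus, as in the uniformly convex metric spaces of Shimizu and Takahashi \cite{ShiTak96} and the $UCW$-hyperbolic spaces of Leu\c stean \cite{Leu07,Leu10}, the latter being built on Kohlenbach's $W$-hyperbolic spaces \cite{Koh05}. Sipo\c s \cite{Sip25} recently proved that the squared distance of a $UCW$-hyperbolic space is uniformly convex on bounded sets, and used this to begin the study of proximal minimization there (see also \cite{Sip26}, and \cite{Kel14} for related notions and for barycenters). The resulting estimates deteriorate together with the modulus of the space.

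The theory of metric embeddings and extensions, on the other hand, takes power type as a hypothesis, in the form of $q$-uniformly convex \cite{NaoSil11} or $q$-barycentric spaces. Mendel and Naor \cite{MenNao13} proved a martingale inequality in $q$-barycentric spaces and deduced that, when the barycenter is also Lipschitz for the Wasserstein distance, these have metric Markov cotype $q$. Eskenazis, Mendel and Naor \cite[Theorem 5]{EskMenNao19} proved that $q$-barycentric spaces have sharp metric cotype $q$, and hence that CAT(0) spaces are not coarsely universal. These theorems reach all uniformly convex Banach spaces through Pisier's result. To our knowledge, no such passage from an arbitrary modulus to power type has been available for metric spaces.

There are two difficulties. Firstly, one cannot renorm: the convex structure of a $UCW$-hyperbolic space may determine its metric up to a constant factor (Proposition~\ref{obstr}). Secondly, Pisier's argument groups the steps of a martingale into blocks, which requires the tower property of conditional expectations, and this property fails for barycenters already in trees (see \cite{Stu02}).

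Our main result, Theorem~\ref{mainthm}, is that Pisier's inequality holds nevertheless. Every complete $UCW$-hyperbolic space has a barycenter map $b$, commuting with its isometries, such that the barycenters $M_j$ of the conditional laws of a random point $\xi$ satisfy, for every point $a$,
$$\sum_{j\geq1}\E\,d^q(M_j,M_{j-1})\leq C^q\,\E\,d^q(\xi,a).$$
The exponent $q$ is explicit, depends on a single value of the modulus, and has the optimal order of growth in terms of that value. The inequality also holds in the spaces of Shimizu and Takahashi.

The idea is to keep the metric and to improve the barycenter. The uniform convexity of the squared distance gives the Fr\'echet mean a weak stability property, with an error term. We show that two barycenter maps with this property can be composed in such a way that their errors multiply, and we obtain $b$ as the limit of repeated compositions. This step works in any complete metric space. When applied to the linear mean, it gives back Pisier's inequality. The use of submultiplicativity, and of a potential defined by optimizing over martingales, is inspired by \cite{Pis75}; it is the composition that takes the place of the tower property.

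Section~\ref{sec:prelim} collects what we need about spaces and barycenters, and Section~\ref{sec:main} contains the main result. The remaining sections give applications. In Section~\ref{sec:cotype} we obtain sharp metric cotype, so that no complete $UCW$-hyperbolic space is coarsely universal. In Section~\ref{sec:markov} we obtain metric Markov cotype and an extension theorem for H\"older maps.

\section{Preliminaries}\label{sec:prelim}

\subsection{Nonlinear spaces}

All metric spaces are assumed to be nonempty.

\begin{definition}[\cite{Koh05}]
Let $(X,d)$ be a metric space and $W:X^2\times[0,1]\to X$. We call $(X,d,W)$ a {\bf $W$-hyperbolic space} if the following hold identically:
\begin{enumerate}[(W1)]
\item $d(z,W(x,y,\lambda))\leq(1-\lambda)d(z,x)+\lambda d(z,y)$;
\item $d(W(x,y,\lambda),W(x,y,\lambda'))=|\lambda-\lambda'|d(x,y)$;
\item $W(x,y,\lambda)=W(y,x,1-\lambda)$;
\item $d(W(x,z,\lambda),W(y,w,\lambda))\leq(1-\lambda)d(x,y)+\lambda d(z,w)$.
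\end{enumerate}
\end{definition}

We write $\frac{x+y}2$ for $W(x,y,\frac12)$, and we call a set {\it convex} if it is closed under $W$.

\begin{definition}[\cite{Leu07,Leu10}]
A $W$-hyperbolic space is {\bf $UCW$-hyperbolic with modulus} $\eta:(0,\infty)\times(0,2]\to(0,1]$ if $\eta$ is nonincreasing in its first argument and
$$d(x,a)\leq r,\quad d(y,a)\leq r,\quad d(x,y)\geq\eps r\quad\Longrightarrow\quad d\left(\tfrac{x+y}2,a\right)\leq(1-\eta(r,\eps))r.$$
\end{definition}

Uniformly convex normed spaces and CAT(0) spaces are examples. In a $UCW$-hyperbolic space metric midpoints are unique, since the midpoint of two distinct ones would be strictly closer to both ends. If the space is complete, then every point has a unique nearest point in each closed, convex, nonempty set \cite[Proposition 2.4]{Leu10}. By \cite[Theorem 3.1]{Sip25}, every $UCW$-hyperbolic space has {\it property $(G)$}: there is a function $\psi:(0,\infty)^2\to(0,\infty)$ such that $d(x,a)$, $d(y,a)\leq r$ and $d(x,y)\geq\eps$ imply
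$$d^2\left(\tfrac{x+y}2,a\right)\leq\tfrac12d^2(x,a)+\tfrac12d^2(y,a)-\psi(r,\eps).$$

Our argument needs uniform convexity for only one value of $\eps$, but at all radii simultaneously.

\begin{definition}
Let $\gamma\in(0,1]$. A metric space $(X,d)$ has {\bf property $(U)$ with constant $\gamma$} if for all $x$, $y\in X$ there is an $m\in X$ such that, for every $a\in X$, setting $r:=\max(d(x,a),d(y,a))$,
\begin{enumerate}[(i)]
\item $d(m,a)\leq\frac12d(x,a)+\frac12d(y,a)$;
\item if $d(x,y)\geq r/4$, then $d(m,a)\leq(1-\gamma)r$.
\end{enumerate}
\end{definition}

The spaces of \cite{ShiTak96}, which satisfy $(W1)$ and have a modulus independent of $r$, have this property by definition. The modulus of a $UCW$-hyperbolic space is allowed to degenerate as $r\to\infty$, but this is only apparent. The contraction towards the midpoint which shows it is used for moduli of power type in \cite[Proposition 4.6]{HaeHodPet23}; see also the proof of \cite[Theorem 19]{Kel16}.

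\begin{proposition}\label{scale}
If $(X,d,W)$ is $UCW$-hyperbolic with modulus $\eta$, then $(r,\eps)\mapsto\eta(1,\eps)$ is also a modulus for it. In particular, it has property $(U)$ with constant $\eta(1,\frac14)$.
\end{proposition}

\begin{proof}
Let $d(x,a)$, $d(y,a)\leq r$ and $d(x,y)\geq\eps r$, and put $m:=\frac{x+y}2$. For $r\leq1$ the claim follows from the monotonicity of $\eta$. For $t\in(0,1]$ and $z\in X$, write $z':=W(m,z,t)$. By $(W4)$, $(W2)$ and the triangle inequality,
\begin{equation}\label{contract}
d(x',a'),\ d(y',a')\leq tr,\qquad d(m,a')=t\,d(m,a),\qquad d(x',y')=t\,d(x,y)=2d(x',m)=2d(y',m).
\end{equation}
Thus $m$ is a metric midpoint of $x'$ and $y'$, so $m=\frac{x'+y'}2$. If $r>1$, we take $t:=1/r$ and get $d(m,a)/r=d(m,a')\leq1-\eta(1,\eps)$.
\end{proof}

We shall use the uniform convexity of the squared distance in the following homogeneous form, which can be integrated with respect to $a$.

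\begin{proposition}\label{linG}
Let $X$ have property $(U)$ with constant $\gamma$, and let $m$ correspond to $x$, $y\in X$. Then, for every $a\in X$,
$$d^2(x,y)\leq\frac8{\gamma^2}\left(d^2(x,a)+d^2(y,a)-2d^2(m,a)\right)+\frac1{16}\left(d^2(x,a)+d^2(y,a)\right).$$
\end{proposition}

\begin{proof}
Let $s\leq r$ be the distances from $a$ to $x$ and $y$, in increasing order, and put $g:=s^2+r^2-2d^2(m,a)$. By (i), $g\geq(r-s)^2/2\geq0$, which settles the case $d(x,y)<r/4$. Suppose that $d(x,y)\geq r/4$. If $s\leq(1-\gamma)r$, then $g\geq\gamma^2r^2/2$. Otherwise, (ii) gives $d(m,a)\leq(1-\gamma)r<s$, so $g\geq r^2-(1-\gamma)^2r^2\geq\gamma r^2$. In both cases, $d^2(x,y)\leq4r^2\leq8g/\gamma^2$.
\end{proof}

\subsection{Barycenters}

Let $(X,d)$ be a metric space and let $\PP$ be the convex set of finitely supported probability measures on $X$. A {\it barycenter map} is any $b:\PP\to X$ with $b\delta_x=x$ for all $x\in X$. The {\it variance} of $\mu\in\PP$ is
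$$\sigma^2(\mu):=\inf_{z\in X}\int d^2(z,a)\,d\mu(a).$$
It vanishes exactly on the Dirac measures and, being an infimum of affine functions, it is concave. In a complete $UCW$-hyperbolic space, property $(G)$ shows that all minimizing sequences are Cauchy, so the infimum is attained at a unique point, the {\it Fr\'echet mean} of $\mu$.

For a concave function $V:\PP\to\R$ and $\mu$, $\nu\in\PP$, we put
$$J_V(\mu,\nu):=2V\left(\tfrac{\mu+\nu}2\right)-V(\mu)-V(\nu)\geq0.$$

\begin{definition}\label{defstable}
Let $b$ be a barycenter map and let $K$, $\theta>0$, $q>2$.
\begin{enumerate}[(i)]
\item We say that $b$ is {\bf $(K,\theta)$-stable} if there is a concave $V:\PP\to\R$ with $0\leq V\leq K\sigma^2$ such that, for all $\mu$, $\nu\in\PP$,
$$d^2(b\mu,b\nu)\leq J_V(\mu,\nu)+\theta\,\sigma^2\left(\tfrac{\mu+\nu}2\right).$$
\item We say that $b$ has {\bf power type $q$ with constant $K$} if there is a concave $V:\PP\to\R$ with $0\leq V\leq K\sigma^2$ such that, for all $\mu$, $\nu\in\PP$,
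$$d^q(b\mu,b\nu)\leq\sigma^{q-2}\left(\tfrac{\mu+\nu}2\right)J_V(\mu,\nu).$$
\end{enumerate}
In either case we call $V$ a {\bf potential} for $b$.
\end{definition}

\begin{proposition}\label{frechet}
A metric space having property $(U)$ with constant $\gamma$ admits an $(18/\gamma^2,3/5)$-stable barycenter map, with potential $18\sigma^2/\gamma^2$. In a complete $UCW$-hyperbolic space, the Fr\'echet mean is such a map.
\end{proposition}

\begin{proof}
Put $e_\mu(z):=\int d^2(z,a)\,d\mu(a)-\sigma^2(\mu)\geq0$, and let $\beta$ be any barycenter map such that $e_\mu(\beta\mu)\leq\gamma^2\sigma^2(\mu)/360$ for all $\mu$. We apply Proposition~\ref{linG} to the points $\beta\mu$ and $z$, integrate with respect to $\mu$ and use that $e_\mu(m)\geq0$. This gives
$$d^2(\beta\mu,z)\leq\frac9{\gamma^2}\left(e_\mu(\beta\mu)+e_\mu(z)\right)+\frac18\sigma^2(\mu)\leq\frac9{\gamma^2}e_\mu(z)+\frac3{20}\sigma^2(\mu).$$
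Therefore, for all $\mu$, $\nu$ and $z$,
$$d^2(\beta\mu,\beta\nu)\leq\frac{18}{\gamma^2}\left(e_\mu(z)+e_\nu(z)\right)+\frac3{10}\left(\sigma^2(\mu)+\sigma^2(\nu)\right).$$
It remains to note that $\inf_z(e_\mu(z)+e_\nu(z))=J_{\sigma^2}(\mu,\nu)$ and that $\sigma^2(\mu)+\sigma^2(\nu)\leq2\sigma^2(\frac{\mu+\nu}2)$.
\end{proof}

A {\it splitting} of $\mu\in\PP$ is a finitely supported probability measure $\pi$ on $\PP$ with $\int\nu\,d\pi(\nu)=\mu$. We write $\Sp(\mu)$ for the set of splittings of $\mu$, and $b_*\pi\in\PP$ for the image of $\pi$ under a barycenter map $b$.

\begin{proposition}\label{split}
Let $\mu\in\PP$, $\pi\in\Sp(\mu)$, and let $V:\PP\to\R$ be concave.
\begin{enumerate}[(i)]
\item We have that $\int J_V(\mu,\nu)\,d\pi(\nu)\leq V(\mu)-\int V\,d\pi$.
\item If $b$ is $(K,\theta)$-stable with potential $V$, then $\int d^2(b\mu,b\nu)\,d\pi(\nu)\leq V(\mu)-\int V\,d\pi+\theta\sigma^2(\mu)$.
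\item If $b$ is $(K,\theta)$-stable and $a\in X$, then $d(b\mu,a)\leq(1+\sqrt{K+\theta})\left(\int d^2(x,a)\,d\mu(x)\right)^{1/2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
By concavity, $\int V(\frac{\mu+\nu}2)\,d\pi(\nu)\leq V(\mu)$, which is (i). The same inequality holds for $\sigma^2$, and together with (i) it yields (ii). If we apply (ii) to the splitting of $\mu$ into Dirac measures, we get $\int d^2(b\mu,x)\,d\mu(x)\leq(K+\theta)\sigma^2(\mu)$, and (iii) follows by the triangle inequality in $L^2(\mu)$.
\end{proof}

Finally, let $\xi$ be a random variable taking finitely many values in $X$, and let $\FF_0\se\FF_1\se\ldots$ be finite $\sigma$-algebras of events. Let $\mu_j$ be the conditional law of $\xi$ given $\FF_j$, a random element of $\PP$. We call $M_j:=b\mu_j$ the {\it conditional barycenters} of $\xi$. For the linear mean, these are the usual martingales. (The nonlinear martingales of \cite{Stu02,MenNao13} are instead defined by iterating one-step barycenters. In the absence of the tower property, the two notions differ.)

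\begin{definition}
Let $q\geq2$. A barycenter map has {\bf martingale cotype $q$ with constant $C$} if, for all $\xi$ and $(\FF_j)$ as above and all $a\in X$,
\begin{equation}\label{pisier}
\sum_{j\geq1}\E\,d^q(M_j,M_{j-1})\leq C^q\,\E\,d^q(\xi,a).
\end{equation}
\end{definition}

\section{Main result}\label{sec:main}

We begin with the composition of two barycenter maps $\beta$ and $b$. We split a measure, apply $b$ to the pieces, and apply $\beta$ to the points so obtained. The splitting is chosen to spread these points as far as possible, subject to a penalty for using up the potential of $b$. The penalty keeps their variance at the level of the error of $b$, and the error of $\beta$ is a fraction of that variance.

\begin{proposition}\label{compose}
Let $X$ be a metric space, $K\geq1$, $L$, $\theta>0$ and $\eps$, $\kappa\in(0,1]$. Put $\lambda:=K(1+1/\kappa)$. Let $\beta$ be a $(K,\eps)$-stable barycenter map and $b$ be an $(L,\theta)$-stable one. Then there is a $\big(\lambda L+K\theta,\,(1+2\kappa)\eps\theta\big)$-stable barycenter map $b'$ such that, for all $\mu\in\PP$,
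$$d(b'\mu,b\mu)\leq5\sqrt{K\theta}\,\sigma(\mu).$$
If $\beta$ and $b$ commute with a group of isometries and have potentials invariant under it, then the same can be arranged for $b'$.
\end{proposition}

\begin{proof}
Let $U$ and $V$ be potentials for $\beta$ and $b$, respectively. For $\mu\in\PP$ and $\pi\in\Sp(\mu)$, put
$$H(\pi):=U(b_*\pi)+\lambda\int V\,d\pi,\qquad V'(\mu):=\sup_{\pi\in\Sp(\mu)}H(\pi).$$

{\bf Step 1.} {\it The new potential.} For $\pi\in\Sp(\mu)$, put
$$\Delta(\pi):=V(\mu)-\int V\,d\pi\geq0,\qquad s(\pi):=\int d^2(b\mu,b\nu)\,d\pi(\nu).$$
By the definition of the variance and Proposition~\ref{split}.(ii),
\begin{equation}\label{spread}
\sigma^2(b_*\pi)\leq s(\pi)\leq\Delta(\pi)+\theta\sigma^2(\mu).
\end{equation}
Since $U\leq K\sigma^2$ and $\lambda-K=K/\kappa$, it follows that
\begin{equation}\label{Hbound}
H(\pi)\leq\lambda V(\mu)+K\theta\sigma^2(\mu)-\frac K\kappa\Delta(\pi).
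\end{equation}
The trivial splitting shows that $V'(\mu)\geq\lambda V(\mu)$. Hence
$$0\leq\lambda V\leq V'\leq\lambda V+K\theta\sigma^2\leq(\lambda L+K\theta)\sigma^2.$$
The function $H$ is concave in $\pi$, and a convex combination of splittings of two measures is a splitting of the corresponding combination of the measures. Therefore $V'$ is concave.

For $\pi\in\Sp(\mu)$, let $D(\pi):=V'(\mu)-H(\pi)\geq0$. From \eqref{Hbound} and $V'\geq\lambda V$ we obtain $\Delta(\pi)\leq\frac\kappa KD(\pi)+\kappa\theta\sigma^2(\mu)$. As $\kappa\leq K$, \eqref{spread} now gives
\begin{equation}\label{deficit}
\sigma^2(b_*\pi)\leq s(\pi)\leq D(\pi)+(1+\kappa)\theta\sigma^2(\mu).
\end{equation}

{\bf Step 2.} {\it The new barycenter.} For each $\mu$, choose $\pi_\mu\in\Sp(\mu)$ with
$$D(\pi_\mu)\leq\tfrac12\kappa\eps\theta\,\sigma^2(\mu),$$
and put $b'\mu:=\beta(b_*\pi_\mu)$. The choice is clearly possible if $\sigma(\mu)>0$. A Dirac measure has only the trivial splitting, for which $D=0$; this also shows that $b'\delta_x=x$. By \eqref{deficit}, $s(\pi_\mu)\leq3\theta\sigma^2(\mu)$. Proposition~\ref{split}.(iii), applied to $\beta$, the measure $b_*\pi_\mu$ and the point $b\mu$, yields
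$$d(b'\mu,b\mu)\leq(1+\sqrt{K+1})\sqrt{3\theta}\,\sigma(\mu)\leq5\sqrt{K\theta}\,\sigma(\mu).$$

{\bf Step 3.} {\it Stability.} Let $\mu$, $\nu\in\PP$, and put $\bar\mu:=\frac{\mu+\nu}2$ and $\bar\pi:=\frac{\pi_\mu+\pi_\nu}2\in\Sp(\bar\mu)$. The measure $b_*\bar\pi$ is the average of $b_*\pi_\mu$ and $b_*\pi_\nu$, and the second summand of $H$ is affine. Hence
\begin{align*}
J_U(b_*\pi_\mu,b_*\pi_\nu)&=2H(\bar\pi)-H(\pi_\mu)-H(\pi_\nu)\\
&=J_{V'}(\mu,\nu)-2D(\bar\pi)+D(\pi_\mu)+D(\pi_\nu)\\
&\leq J_{V'}(\mu,\nu)-2D(\bar\pi)+\kappa\eps\theta\,\sigma^2(\bar\mu),
\end{align*}
where the last line uses the concavity of $\sigma^2$. By the stability of $\beta$, and by \eqref{deficit} applied to $\bar\pi$,
\begin{align*}
d^2(b'\mu,b'\nu)&\leq J_U(b_*\pi_\mu,b_*\pi_\nu)+\eps\sigma^2(b_*\bar\pi)\\
&\leq J_{V'}(\mu,\nu)-(2-\eps)D(\bar\pi)+(1+2\kappa)\eps\theta\,\sigma^2(\bar\mu).
\end{align*}
Since $D(\bar\pi)\geq0$, this is the required inequality.

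{\bf Step 4.} {\it Isometries.} Under the last hypothesis, $H$ and $V'$ are invariant under the given group $\Gamma$. The stabilizer of $\mu$ acts on $\Sp(\mu)$ through a group of permutations of the finite support of $\mu$. Averaging $\pi_\mu$ over this finite group does not decrease $H$, so we may take $\pi_\mu$ to be fixed by the stabilizer. We do this for one $\mu$ in each $\Gamma$-orbit and put $\pi_{g\mu}:=g\pi_\mu$ for $g\in\Gamma$. Then $b'$ commutes with $\Gamma$.
\end{proof}

By iterating the composition, any error smaller than $1$ can be removed.

\begin{theorem}\label{improve}
Let $X$ be a complete metric space with a $(K,\eps)$-stable barycenter map $\beta$, where $K\geq1$ and $0<\eps<1$. Choose $\kappa\in(0,1]$ with $\tau:=(1+2\kappa)\eps<1$, put $\Lambda:=K(1+1/\kappa)+1$, and let
$$q>2+\frac{2\log\Lambda}{\log(1/\tau)}.$$
Then $X$ admits a barycenter map $b$ of power type $q$, with a constant depending only on $K$, $\eps$, $\kappa$ and $q$. If $\beta$ commutes with a group of isometries and has an invariant potential, then $b$ may be chosen to commute with that group.
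\end{theorem}

\begin{proof}
Put $b_1:=\beta$, and let $b_{k+1}$ be obtained from $\beta$ and $b_k$ by Proposition~\ref{compose}. Since $(\Lambda-1)\Lambda^k+K\tau^k\leq\Lambda^{k+1}$, induction shows that $b_k$ is $(\Lambda^k,\tau^k)$-stable, with some potential $V_k$, and that
$$d(b_{k+1}\mu,b_k\mu)\leq5\sqrt K\,\tau^{k/2}\sigma(\mu).$$
By completeness, $b\mu:=\lim_kb_k\mu$ exists. This defines a barycenter map, which commutes with any isometry that commutes with all the $b_k$. Setting $A:=5\sqrt K/(1-\sqrt\tau)$, we have $d(b\mu,b_k\mu)\leq A\tau^{k/2}\sigma(\mu)$.

Put $B:=\sqrt{2\Lambda}+2+4A$ and
$$V:=4B^{q-2}\sum_{k\geq1}\tau^{(k-1)(q/2-1)}V_k.$$
The condition on $q$ says that $\Lambda\tau^{q/2-1}<1$. Thus the series converges, $V$ is concave, and $0\leq V\leq K'\sigma^2$, where $K'$ depends only on $K$, $\eps$, $\kappa$ and $q$.

Let $\mu$, $\nu\in\PP$, and write $\rho:=d(b\mu,b\nu)$ and $\bar\sigma:=\sigma(\frac{\mu+\nu}2)$. We may assume that $\rho>0$. Since $\sigma(\mu)+\sigma(\nu)\leq2\bar\sigma$, the stability of $b_k$ gives, for every $k\geq1$,
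\begin{equation}\label{allk}
\rho\leq\sqrt{J_{V_k}(\mu,\nu)}+(1+2A)\tau^{k/2}\bar\sigma.
\end{equation}
As $J_{V_1}(\mu,\nu)\leq2\Lambda\bar\sigma^2$, the case $k=1$ shows that $\rho\leq B\bar\sigma$. Hence there is a $k\geq1$ with
$$B\tau^{k/2}\bar\sigma<\rho\leq B\tau^{(k-1)/2}\bar\sigma.$$
For this $k$, the last term of \eqref{allk} is at most $\rho/2$, so $\rho^2\leq4J_{V_k}(\mu,\nu)$. Therefore
$$\rho^q\leq4B^{q-2}\tau^{(k-1)(q/2-1)}\,\bar\sigma^{q-2}J_{V_k}(\mu,\nu)\leq\bar\sigma^{q-2}J_V(\mu,\nu),$$
because all the $J_{V_i}$ are non-negative.
\end{proof}

\begin{remark}
Conversely, a barycenter map of power type $q$ with constant $K$ is $(K\theta^{1-q/2},\theta)$-stable for every $\theta>0$, as one sees by distinguishing whether $d^2(b\mu,b\nu)$ exceeds $\theta\sigma^2(\frac{\mu+\nu}2)$. So Theorem~\ref{improve} characterizes the complete metric spaces which admit a barycenter map of power type.
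\end{remark}

\begin{proposition}\label{tomart}
A barycenter map of power type $q>2$ with constant $K$ has martingale cotype $q$ with a constant $C$ given by $C^q=3K\big(\frac q{q-2}\big)^{q/2}$.
\end{proposition}

\begin{proof}
Let $V$ be a potential, let $\xi$, $(\FF_j)$, $(\mu_j)$, $(M_j)$ and $a$ be as in the definition, and fix $n\geq1$. Put
$$Z_j:=\max_{0\leq i\leq j}\E[d^2(\xi,a)\mid\FF_i],\qquad J_j:=J_V(\mu_{j-1},\mu_j).$$
Put also $w_0:=0$ and $w_j:=Z_j^{q/2-1}$ for $j\geq1$, so that $(w_j)$ is adapted and nondecreasing. The variances of $\mu_j$ and of $\frac{\mu_{j-1}+\mu_j}2$ are at most $Z_j$. Hence
$$d^q(M_j,M_{j-1})\leq w_jJ_j,\qquad J_j\leq2KZ_j,\qquad V(\mu_j)\leq KZ_j.$$
On each atom of $\FF_{l-1}$ of positive probability, the conditional law of $\mu_l$ is a splitting of $\mu_{l-1}$. By Proposition~\ref{split}.(i),
$$\E[J_l\mid\FF_{l-1}]\leq V(\mu_{l-1})-\E[V(\mu_l)\mid\FF_{l-1}].$$
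Summing over $l>j$ and using that $V\geq0$, we get, for $1\leq j\leq n$,
$$\E\Big[\sum_{l=j}^nJ_l\ \Big|\ \FF_j\Big]\leq J_j+V(\mu_j)\leq3KZ_j.$$
Summation by parts now gives
$$\E\sum_{l=1}^nw_lJ_l=\E\sum_{j=1}^n(w_j-w_{j-1})\sum_{l=j}^nJ_l\leq3K\,\E\sum_{j=1}^n(w_j-w_{j-1})Z_j\leq3K\,\E Z_n^{q/2}.$$
By Doob's maximal inequality in $L^{q/2}$, the right-hand side is at most $C^q\,\E\,d^q(\xi,a)$. We conclude by letting $n\to\infty$.
\end{proof}

We can now prove the nonlinear counterpart of Pisier's inequality.

\begin{theorem}\label{mainthm}
Let $X$ be a complete metric space having property $(U)$ with constant $\gamma$, and put
$$q_\gamma:=38+14\log\frac1\gamma.$$
Then $X$ admits a barycenter map which has power type $q_\gamma$ and martingale cotype $q_\gamma$, with constants depending only on $\gamma$.

This applies to every complete $UCW$-hyperbolic space with modulus $\eta$, with $\gamma:=\eta(1,\frac14)$. In that case the barycenter map may be chosen to commute with the isometry group of $X$.
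\end{theorem}

\begin{proof}
By Proposition~\ref{frechet}, we may apply Theorem~\ref{improve} with $K=18/\gamma^2$, $\eps=3/5$ and $\kappa=1/8$. Then $\tau=3/4$ and $\Lambda\leq163/\gamma^2$, and
$$2+\frac{2\log(163/\gamma^2)}{\log(4/3)}<q_\gamma.$$
Proposition~\ref{tomart} then gives the martingale cotype. The last two assertions follow from Proposition~\ref{scale} and from the fact that isometries preserve variances and Fr\'echet means.
\end{proof}

\begin{remark}
The argument contains the linear inequality. Let $X$ be a uniformly convex Banach space and let $\beta$ be the linear mean. The function $\Phi_a(\mu):=2\int\|x-a\|^2d\mu(x)-\|\beta\mu-a\|^2$ is concave in $\mu$ and is at least $\int\|x-a\|^2d\mu(x)$. Thus $\Phi:=\inf_a\Phi_a$ is concave and $\sigma^2\leq\Phi\leq2\sigma^2$. Writing $\bar\mu:=\frac{\mu+\nu}2$, Proposition~\ref{linG} gives
$$\|\beta\mu-\beta\nu\|^2\leq\frac8{\gamma^2}\left(2\Phi_a(\bar\mu)-\Phi(\mu)-\Phi(\nu)\right)+\frac18\Phi_a(\bar\mu).$$
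Taking the infimum over $a$, we see that $\beta$ is $(16/\gamma^2,1/4)$-stable. Since $\beta(\beta_*\pi)=\beta\mu$ for every $\pi\in\Sp(\mu)$, all the maps $b_k$ in the proof of Theorem~\ref{improve} are equal to $\beta$. So it is the linear mean itself which satisfies \eqref{pisier}.
\end{remark}

As in \cite[Section 4]{Sip25}, convergence may be expressed through a rate of metastability. Here the number of iterations is polynomial in $1/\eps$, whatever the modulus of the space. For $g:\N\to\N$, let $\wt g(n):=n+g(n)$, and let $\wt g^{(k)}$ denote the $k$-th iterate of $\wt g$.

\begin{corollary}
Let $(M_j)$ be the conditional barycenters of $\xi$ for a barycenter map of martingale cotype $q$ with constant $C$, and suppose that $\E\,d^q(\xi,a)\leq R^q$. Let $\eps>0$ and $g:\N\to\N$, and put $k:=\lceil(CR/\eps)^q\rceil$. Then there is an $N\leq\wt g^{(k)}(0)$ such that $\E\,d^q(M_n,M_m)\leq\eps^q$ for all $n$, $m\in[N,N+g(N)]$.
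\end{corollary}

\begin{proof}
Otherwise, for each $i\leq k$, the interval $[\wt g^{(i)}(0),\wt g^{(i+1)}(0)]$ contains $n_i<m_i$ with $\E\,d^q(M_{n_i},M_{m_i})>\eps^q$. This contradicts \eqref{pisier} for the filtration $\FF_{n_0}\se\FF_{m_0}\se\FF_{n_1}\se\ldots\se\FF_{m_k}$.
\end{proof}

We end this section by showing that Theorem~\ref{mainthm} could not have been obtained by keeping the Fr\'echet mean, or by renorming.

\begin{proposition}\label{obstr}
There is a uniformly convex normed plane $Y$, whose modulus is not of power type, with the following properties.
\begin{enumerate}[(i)]
\item The Fr\'echet mean of $Y$ does not have martingale cotype $q$ for any $q$.
\item The space $X$ obtained by gluing two copies of $Y$ at the origin is a complete $UCW$-hyperbolic space, and every metric on $X$ for which the same $W$ satisfies $(W2)$ is a multiple of the original one.
\end{enumerate}
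\end{proposition}

\begin{proof}
For $n\geq1$, put $h_n:=4^{-n}$ and $u_n:=e^{-1/h_n}$. Choose a continuous, strictly increasing $\varphi:[0,\infty)\to[0,1]$ with
$$\varphi(0)=0,\qquad\varphi(h_n)=u_n,\qquad\varphi(3h_n)=u_n+u_n^2,\qquad\int_0^\infty t\,d\varphi(t)\leq1.$$
Put $N(t):=1+\int_0^{|t|}\varphi$ and $c:=\sup\varphi$, and define $\|(s,t)\|:=|s|N(t/s)$ for $s\neq0$ and $\|(0,t)\|:=c|t|$. The function $N$ is strictly convex and $N(t)-tN'(t)\geq0$, so this is a strictly convex, hence uniformly convex, norm on $\R^2$. The points $(1,\pm h_n)$ have norm at most $1+u_n$ and distance $2ch_n$, while their midpoint has norm $1$. So the modulus is not of power type.

(i) Fix $n$. For $p\in[-1,1]$, let $\nu_p$ give mass $\frac{1+p}4$ to each of the points $(\pm1,2h_n)$ and mass $\frac{1-p}4$ to each of the points $(\pm1,-2h_n)$. By symmetry, its Fr\'echet mean is $(0,t)$, where $t$ minimizes $(1+p)N^2(2h_n-t)+(1-p)N^2(2h_n+t)$. Thus $t=0$ for $p=0$, and $t=\pm h_n$ for $p=\pm p_n$, where
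$$p_n:=\frac{(N\varphi)(3h_n)-(N\varphi)(h_n)}{(N\varphi)(3h_n)+(N\varphi)(h_n)}\leq\frac{(1+u_n)^2-1}2\leq2u_n.$$
Let $(S_j)$ be the symmetric random walk with steps $\pm p_n$, started at $0$ and stopped at $\pm p_n\lfloor1/p_n\rfloor$. Its expected number of visits to $0$ is $\lfloor1/p_n\rfloor$. Fix a time $T$ and, given $S_0,\ldots,S_T$, draw $\xi$ from $\nu_{S_T}$. For $j\leq T$, the law of $\xi$ given $S_0,\ldots,S_j$ is $\nu_{S_j}$. Hence, for large $T$, the left-hand side of \eqref{pisier} is at least $\frac12(ch_n)^q\lfloor1/p_n\rfloor$. This is unbounded in $n$, whereas $\|\xi\|\leq2$.

(ii) The space $X$ is complete and uniquely geodesic, and we let $W$ parametrize its geodesics. Axioms $(W2)$ and $(W3)$ are clear. Axiom $(W4)$, and with it $(W1)$, will follow from
$$d(W(x,y,\lambda),W(x,y',\lambda))\leq\lambda d(y,y').$$
To prove this, we may subdivide the segment from $y$ to $y'$, so we may assume that $y$, $y'$ lie in one copy of $Y$ and that $x$ lies in the other. Put $v:=\lambda y$, $v':=\lambda y'$ and $k:=(1-\lambda)\|x\|$, the case $k=0$ being trivial. After a further subdivision, we may assume that either $\|v\|$, $\|v'\|\leq k$ or $\|v\|\geq\|v'\|\geq k$. In the first case, the two points lie on the segment from $x$ to $0$, at distance $\big|\|v\|-\|v'\|\big|$. In the second, they are $(1-k/\|v\|)v$ and $(1-k/\|v'\|)v'$, and their distance is at most
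$$\Big(1-\frac k{\|v'\|}\Big)\|v-v'\|+\frac k{\|v'\|}\big(\|v\|-\|v'\|\big)\leq\|v-v'\|.$$

Next, let $d(x,a)$, $d(y,a)\leq r$ and $d(x,y)\geq\eps r$, and put $m:=\frac{x+y}2$. If $x$, $y$, $a$ lie in one copy, then the modulus of $Y$ applies. If $m\neq0$, we reduce to this case by using \eqref{contract} with a small $t$. In the remaining case, $m=0$ lies on the geodesic from $a$ to one of $x$, $y$, so $d(m,a)\leq(1-\eps/2)r$. Thus $X$ is $UCW$-hyperbolic.

Finally, let $d'$ be a metric for which $W$ satisfies $(W2)$. For nonzero $y$, $y'$ in different copies, we have $0=W(y,y',\lambda)$ with $\lambda=\|y\|/(\|y\|+\|y'\|)$, so $d'(y,0)/\|y\|=d'(y',0)/\|y'\|$. Hence this ratio is a constant $c'$, and $d'(y,y')=c'd(y,y')$. Within one copy, $(W2)$ gives $d'(y,y+v)=d'(y,y+nv)/n$, which tends to $c'\|v\|$ as $n\to\infty$, by the triangle inequality. Therefore $d'=c'd$.
\end{proof}

\section{Metric cotype}\label{sec:cotype}

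Metric cotype was introduced by Mendel and Naor \cite{MenNao08}, and we use the variant from \cite{EskMenNao19}. A metric space $X$ has {\it sharp metric cotype $q$} if there is a $\Gamma>0$ such that, for every $n$, there is an $m=O(n^{1/q})$ for which all $f:\Z_{2m}^n\to X$ satisfy
\begin{equation}\label{cotype}
\Big(\sum_{i=1}^n\E\,d^q(f(x+me_i),f(x))\Big)^{1/q}\leq\Gamma m\,\big(\E\,d^q(f(x+\zeta),f(x))\big)^{1/q}.
\end{equation}
Here $(e_i)$ is the standard basis, and $x\in\Z_{2m}^n$ and $\zeta\in\{-1,1\}^n$ are independent and uniformly distributed. The next theorem removes the hypothesis of power type from \cite[Theorem 5]{EskMenNao19}. The passage from a martingale inequality to \eqref{cotype} is modelled on the one given there.

\begin{theorem}\label{cotypethm}
If $X$ has a barycenter map of martingale cotype $q$ with constant $C$, then \eqref{cotype} holds with $\Gamma=3C+2$ for all even $m\geq n^{1/q}$. In particular, a complete metric space having property $(U)$ with constant $\gamma$ has sharp metric cotype $q_\gamma$.
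\end{theorem}

\begin{proof}
Let $b$ be the barycenter map and put $\mathcal E:=\|d(f(x+\zeta),f(x))\|_q$, where $\|\cdot\|_q$ denotes the $L^q$ norm with respect to $x$ and $\zeta$. For $0\leq i\leq n$ and $y\in\Z_{2m}^n$, let $f_i(y)$ be the image under $b$ of the law of $f(y+\sum_{l>i}\zeta_le_l)$. For fixed $x$, the conditional barycenter of $f(x+\zeta)$ given $\zeta_1,\ldots,\zeta_i$ is
$$M_i(x):=f_i\Big(x+\sum_{l\leq i}\zeta_le_l\Big).$$
We apply \eqref{pisier} with $a:=f(x)$ and average over $x$. By translation invariance, we get
$$\sum_{i=1}^n\E\,d^q(f_i(x+\zeta_ie_i),f_{i-1}(x))\leq C^q\mathcal E^q.$$
Passing from $f_i(x-e_i)$ to $f_i(x+e_i)$ through $f_{i-1}(x)$, we see that the numbers $D_i:=\|d(f_i(x+2e_i),f_i(x))\|_q$ satisfy $\sum_iD_i^q\leq(2C\mathcal E)^q$.

Applying \eqref{pisier} to the filtration which jumps from time $i$ to time $n$, and noting that $M_n(x)=f(x+\zeta)$, we also get $\|d(M_i(x),f(x))\|_q\leq(C+1)\mathcal E$. Therefore
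$$\|d(f(x+me_i),f(x))\|_q\leq2(C+1)\mathcal E+\|d(M_i(x+me_i),M_i(x))\|_q\leq2(C+1)\mathcal E+\frac m2D_i.$$
By Minkowski's inequality, the left-hand side of \eqref{cotype} is at most $2(C+1)n^{1/q}\mathcal E+Cm\mathcal E\leq(3C+2)m\mathcal E$.
\end{proof}

Let $F$ be a map between metric spaces and let $\alpha$, $\omega:(0,\infty)\to[0,\infty]$ be nondecreasing, with
$$\alpha(d(u,v))\leq d(Fu,Fv)\leq\omega(d(u,v))\qquad\text{for all }u\neq v.$$
The map is a {\it coarse embedding} if one can take $\alpha$ unbounded and $\omega$ finite, and a {\it uniform embedding} if one can take $\alpha$ positive and $\omega(0+)=0$. The following consequence of sharp metric cotype goes back to \cite{MenNao08}, and we include its short proof.

\begin{corollary}\label{noembed}
If $X$ has a barycenter map of martingale cotype $q$ and $p>q$, then $\ell_p$ admits neither a coarse nor a uniform embedding into $X$. In particular, no complete $UCW$-hyperbolic space coarsely contains all separable metric spaces.
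\end{corollary}

\begin{proof}
Let $F:\ell_p\to X$ and $\alpha$, $\omega$ be as above, and let $s$, $t>0$. Given $n$, let $m$ be the least even integer with $m\geq n^{1/q}$, so that $m\leq3n^{1/q}$. Define $\iota:\Z_{2m}^n\to\ell_p^{2n}\se\ell_p$ by
$$\iota(x):=s\left(\cos\frac{\pi x_l}m,\ \sin\frac{\pi x_l}m\right)_{l=1}^n.$$
Then $\|\iota(x+me_i)-\iota(x)\|\geq s$, while $0<\|\iota(x+\zeta)-\iota(x)\|\leq\pi sn^{1/p}/m$, which is at most $t$ for large $n$. Applying \eqref{cotype} to $F\circ\iota$, we obtain $\alpha(s)\leq3\Gamma\omega(t)$. Since $s$ and $t$ are arbitrary, this excludes both kinds of embedding.
\end{proof}

\begin{remark}
The exponent in Theorem~\ref{mainthm} is optimal up to a universal factor. Indeed, for $p\geq2$, Clarkson's inequality shows that $\ell_p$ has property $(U)$ with constant $1-(1-8^{-p})^{1/p}\geq8^{-p}/p$, and hence with constant $\gamma:=16^{-p}$. By Corollary~\ref{noembed}, no barycenter map on $\ell_p$ has martingale cotype smaller than $p=\log(1/\gamma)/\log16$.
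\end{remark}

\section{Markov cotype and H\"older extensions}\label{sec:markov}

The following notions originate in the work of Ball \cite{Bal92}, and we state them as in \cite{MenNao13}. Below, $n$ and $t$ range over the positive integers, $(p_i)_{i=1}^n$ over probability vectors, and $A=(a_{ij})$ over stochastic matrices with $p_ia_{ij}=p_ja_{ji}$. A metric space has {\it Markov type $q$ with constant $M$} if all points $x_1,\ldots,x_n$ in it satisfy
$$\sum_{i,j}p_i(A^t)_{ij}d^q(x_i,x_j)\leq M^qt\sum_{i,j}p_ia_{ij}d^q(x_i,x_j).$$
It has {\it metric Markov cotype $q$ with constant $N$} if for all points $x_1,\ldots,x_n$ there are points $y_1,\ldots,y_n$ with
\begin{equation}\label{markov}
\sum_ip_id^q(x_i,y_i)+t\sum_{i,j}p_ia_{ij}d^q(y_i,y_j)\leq\frac{N^q}t\sum_{s=1}^t\sum_{i,j}p_i(A^s)_{ij}d^q(x_i,x_j).
\end{equation}
To find the $y_i$, we average along the chain stopped at a geometric time, as Ball does in the linear case.

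\begin{theorem}\label{markovthm}
If $X$ has a barycenter map of martingale cotype $q$ with constant $C$, then it has metric Markov cotype $q$ with a constant depending only on $q$ and $C$. In particular, a complete metric space having property $(U)$ with constant $\gamma$ has metric Markov cotype $q_\gamma$.
\end{theorem}

\begin{proof}
Let $b$ be the barycenter map and let $(I_s)_{s\geq0}$ be the stationary Markov chain with transition matrix $A$ and initial law $(p_i)$. Let $T$ be independent of it, with $\Pr(T\geq s)=(\frac t{t+1})^s$ for all integers $s\geq0$. Let $\nu_i$ be the law of $\xi:=x_{I_T}$ for the chain started at $i$, and put $y_i:=b\nu_i$.

Let $\FF_s$ be generated by $I_0,\ldots,I_s$ and $\min(T,s)$. By the Markov property and the lack of memory of $T$, the conditional barycenter $M_s$ of $\xi$ is $y_{I_s}$ when $T\geq s$, and is $\xi$ when $T<s$. Since $\sum_{s\geq0}\Pr(T=s)=1$ and $\sum_{s\geq0}\Pr(T>s)=t$, the sum $\sum_{s\geq0}\E\,d^q(M_{s+1},M_s)$ is exactly the left-hand side of \eqref{markov}. We apply \eqref{pisier} conditionally on $I_0=i$, with $a:=x_i$, and average over $i$. This bounds the sum by $C^q\,\E\,e(T)^q$, where
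$$e(s):=\|d(x_{I_0},x_{I_s})\|_q.$$

It remains to compare $\E\,e(T)^q$ with $\mathcal E^q:=\frac1t\sum_{s=1}^te(s)^q$. By stationarity, $e(s)\leq e(u)+e(|s-u|)$ for all $s$ and $u$. If $s\leq t$, then averaging over $u\in\{1,\ldots,t\}$ gives $e(s)\leq3\mathcal E$, because $|s-u|$ takes each value at most twice. By subadditivity, $e(s)\leq3(1+s/t)\mathcal E$ for all $s$. Since $\Pr(T\geq kt)\leq2^{-k}$, we conclude that
$$\E\,e(T)^q\leq3^q\mathcal E^q\sum_{k\geq0}(k+2)^q2^{-k},$$
which proves \eqref{markov}.
\end{proof}

We shall combine this with two known results. The first is the nonlinear version of Ball's extension theorem \cite[Theorem 1.11]{MenNao13}. Let $Z$ have Markov type $q$ with constant $M$. Let $X$ have metric Markov cotype $q$ with constant $N$, and suppose that it admits a barycenter map which is $1$-Lipschitz for the Wasserstein distance of order $q$. Let $Z_0\se Z$ and let $f:Z_0\to X$ be $L$-Lipschitz. Then, for every finite $S\se Z$, there is a $cMNL$-Lipschitz map $S\to X$ which agrees with $f$ on $S\cap Z_0$, where $c$ is a universal constant.

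The second is that a complete geodesic space which is convex in the sense of Busemann has a barycenter map which is $1$-Lipschitz for the Wasserstein distance of order $1$, and hence for that of any order $q\geq1$ \cite{EsSHei99,Nav13,Des16}. Complete $UCW$-hyperbolic spaces are of this kind, being uniquely geodesic and satisfying $(W4)$. This barycenter map need not be the one from Theorem~\ref{mainthm}.

\begin{theorem}\label{extend}
Let $(X,d,W)$ be a complete $UCW$-hyperbolic space with modulus $\eta$, and put $\gamma:=\eta(1,\frac14)$. There is a $C_\gamma$, depending only on $\gamma$, with the following property. If $Z$ has Markov type $q_\gamma$ with constant $M$ and $Z_0\se Z$, then every $L$-Lipschitz map $f:Z_0\to X$ has a $C_\gamma ML$-Lipschitz extension to $Z$.
\end{theorem}

\begin{proof}
Let $N$ be given by Theorem~\ref{markovthm}, and put $L_1:=cMNL$. We may assume that there is a point $z_0\in Z_0$. Call an extension $g:Z_1\to X$ of $f$ {\it good} if, for every finite $S\se Z$ and every $L'>L_1$, some $L'$-Lipschitz map $S\to X$ agrees with $g$ on $S\cap Z_1$. By the two results just quoted, $f$ is good. Unions of chains of good maps are good, so there is a maximal good map $g:Z_1\to X$. It is $L_1$-Lipschitz, and it suffices to show that $Z_1=Z$.

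Suppose that $z\in Z\setminus Z_1$. For a finite $S\supseteq\{z,z_0\}$ and $L'\in(L_1,L_1+1]$, let $Q(S,L')$ be the closure of the set of values at $z$ of the $L'$-Lipschitz maps $S\to X$ which agree with $g$ on $S\cap Z_1$. These sets are nonempty and, by $(W4)$, convex. They form a downward directed family and lie in a common ball, of radius $r$ say, around $a:=f(z_0)$.

Let $x_Q$ be the point of $Q$ nearest to $a$. The net $(d(x_Q,a))$ is nondecreasing and bounded. If $Q'\se Q$ and $d(x_Q,x_{Q'})\geq\eps$, then $\frac{x_Q+x_{Q'}}2\in Q$, so property $(G)$ gives
$$2\psi(r,\eps)\leq d^2(x_{Q'},a)-d^2(x_Q,a).$$
Hence the net $(x_Q)$ is Cauchy, and its limit $x$ belongs to all the sets $Q$.

We claim that setting $g(z):=x$ yields a good map. Let $S\supseteq\{z,z_0\}$ be finite, let $L'>L_1$, and choose $L''$ with $L_1<L''<\min(L',L_1+1)$. There are $L''$-Lipschitz maps on $S$, agreeing with $g$ on $S\cap Z_1$, whose value at $z$ is arbitrarily close to $x$. Since $S$ is finite, replacing a sufficiently close value by $x$ leaves such a map $L'$-Lipschitz. This proves the claim and contradicts the maximality of $g$.
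\end{proof}

The following corollary is known for Hilbert space targets by Minty's theorem \cite{Min70}, and for uniformly convex Banach space targets through the theorems of Pisier and Ball (see \cite{Nao01}).

\begin{corollary}
Let $X$, $\gamma$ and $C_\gamma$ be as in Theorem~\ref{extend}. Suppose either that $Z$ is an arbitrary metric space and $0<\alpha\leq1/q_\gamma$, or that $Z$ is a Hilbert space and $0<\alpha\leq2/q_\gamma$. Then every $\alpha$-H\"older map from a subset of $Z$ into $X$ extends to all of $Z$, with its H\"older constant multiplied by at most $C_\gamma$.
\end{corollary}

\begin{proof}
Let $\rho$ be the metric of $Z$ and put $q:=q_\gamma$. It suffices to show that $(Z,\rho^\alpha)$ has Markov type $q$ with constant $1$. In the first case, this follows from the triangle inequality for the metric $\rho^{\alpha q}$. In the second, $(Z,\rho^{\alpha q/2})$ embeds isometrically into a Hilbert space \cite{Sch38}, and Hilbert spaces have Markov type $2$ with constant $1$ \cite{Bal92}.
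\end{proof}

Proposition~\ref{obstr} rules out a renorming which preserves the convex structure. We have not settled what happens when the geodesics are also allowed to change, that is, whether every $UCW$-hyperbolic space admits a bi-Lipschitz embedding into a uniformly convex space whose modulus is of power type. Nor do we know whether \eqref{pisier} holds for martingales formed by iterating the midpoint operation. Both questions seem to require more than the stability of a barycenter map.

\end{document}
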